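# Sharp Limits of Traversing the Distortion-Perception Tradeoff by Variance-Scaled Reverse Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reducing the noise injected into a reverse diffusion is a simple way to move along the distortion-perception (DP) tradeoff with one score network. When the noise variance is multiplied by $\lambda\in[0,1]$, the sampler is known to trace the optimal conditional DP curve for Gaussian posteriors. We determine what it achieves beyond that case, given the exact conditional score. Over all boundedly supported posteriors in dimension $d$, and for fixed $0<\lambda<1$, the worst-case ratio of its mean square error (MSE) to the minimum MSE (MMSE) is $(1+o(1))\frac{1-\lambda}{2}\ln d$. On the optimal curve this ratio never exceeds 2. At $\lambda=0$, which is meant to give the MMSE estimator, the ratio is unbounded already in the plane. For log-concave posteriors the dependence on dimension disappears: the output law is Lipschitz in $\sqrt\lambda$ in Wasserstein-2 distance, with constant below $5\sqrt{\mathrm{MMSE}}$. Within that class, the sampler traces the optimal curve exactly if and only if the posterior is Gaussian.

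## I. Introduction

A restoration algorithm is judged by two criteria. Its output $\hat X$ should be close to the source $X$, and it should be distributed like a natural signal. Blau and Michaeli [1] showed that these goals conflict. For a fixed observation $Y=y$, squared error and Wasserstein-2 distance, the conflict is described by the conditional DP function

$$D(P)=\min_{p_{\hat X|y}}\ \mathbb E\big[|X-\hat X|^2\mid Y=y\big]\quad\text{s.t.}\quad W_2(p_{X|y},p_{\hat X|y})\le P,$$

where $X$ and $\hat X$ are independent given $Y$. Different applications call for different points of this curve, so one would like a single model to reach all of them.

Wang, Bi, Zhang and Yuan [2] proposed to run the conditional reverse diffusion with its noise variance multiplied by $\lambda$. The choice $\lambda=1$ is posterior sampling. The choice $\lambda=0$ is the reverse mean propagation of Xue et al. [3], which aims at the posterior mean. The analyses in [2], [3] use reverse kernels whose mean is affine in the state, which is exact only for a Gaussian posterior. In that case, [2] proves that the whole optimal curve is attained. For other posteriors its evidence is experimental. Later traversal schemes based on score scaling [4] and flow maps [5] also come with Gaussian optimality theorems.

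The same sampler is used for low-temperature generation in other fields, including protein design, under the name *constant noise scaling* [6]. It is known to differ from true tempering, and it has been observed to lose modes [6], [7]. We know of no quantitative bound on its output for general targets. The usual change-of-measure analysis does not apply, because changing the diffusion coefficient makes the path laws mutually singular. Recent work that goes beyond path-space analysis [8] concerns errors in the score.

This paper gives such bounds. The results are as follows.

- First, we find the worst-case performance, including the leading constant. Uniformly in $d\ge2$ and $0<\lambda\le1$, the largest possible value of $\sqrt{\mathrm{MSE}/\mathrm{MMSE}}$ is
$$\sqrt{\tfrac{1-\lambda}{2}\ln\big(d\ln\tfrac e\lambda\big)}+O(1).$$
The same formula holds for the normalized bias and perception index. Reducing the noise can therefore worsen both criteria by an arbitrarily large multiple of the natural scale, but the loss grows only logarithmically with dimension.
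- Next, we prove a dimension-free guarantee for every log-concave posterior, with no smoothness or conditioning assumption. The perception index is within a factor $2+2\sqrt2$ of its value in the Gaussian case, at every $\lambda$.
- Finally, we prove a converse to the optimality theorem of [2]. A log-concave posterior for which the sampler is exactly optimal must be Gaussian.

**Notations:** We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The observation $y$ is fixed throughout. The posterior $p_{X|y}$ on $\mathbb R^d$ is denoted by $\mu$, its mean by $m$, and the MMSE by $V=\operatorname{Tr}\operatorname{Cov}(\mu)>0$. We put $\varepsilon=1-\lambda$. For a process $(b_s)$, its running average is $\bar b_s=s^{-1}\int_0^s b_r\,dr$.

## II. Backgrounds

### A. Variance-scaled reverse diffusion

The variance-preserving forward process [9] turns $X$ into $\sqrt{\bar\alpha}X+\sqrt{1-\bar\alpha}\,N$, with $N$ standard Gaussian. In reverse time, $d\bar\alpha=\beta\bar\alpha\,dt$. With the exact conditional score, the continuous-time form of the sampler of [2] is

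$$d\tilde X=\beta\Big[\tfrac12\tilde X+\nabla\log p_t(\tilde X\mid y)\Big]dt+\sqrt{\lambda\beta}\,d\tilde W. \tag{1}$$

As in the theorems of [2], $\lambda$ multiplies the variance. Scaling the standard deviation instead only reparametrizes the family.

### B. Connection with stochastic localization

For $s\ge0$ and $\theta\in\mathbb R^d$, define the probability measure

$$\mu_{s,\theta}(dx)\propto\exp\big(\langle\theta,x\rangle-s|x|^2/2\big)\,\mu(dx). \tag{2}$$

Let $a(s,\theta)$ be its mean and $A(s,\theta)=\nabla_\theta a(s,\theta)$ its covariance. Take the signal-to-noise ratio (SNR) $s=\bar\alpha/(1-\bar\alpha)$ as the clock, so that $ds=\beta s(1+s)\,dt$, and put $\theta_s=\sqrt{s(1+s)}\,\tilde X$. By Tweedie's formula, the score equals $(\sqrt{\bar\alpha}\,a(s,\theta_s)-\tilde X)/(1-\bar\alpha)$. Then (1) becomes

$$d\theta_s=a(s,\theta_s)\,ds+\sqrt\lambda\,dB_s,\qquad\theta_0=0, \tag{3}$$

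where $B$ is a standard Brownian motion. The initial condition corresponds to the limit $\bar\alpha_T\to0$ taken in [2].

The reconstruction is $\hat X^\lambda=\lim_{s\to\infty}\theta_s/s$, and we denote its law by $\nu_\lambda$. The appendices show that the limit exists in all cases considered. For $\lambda=1$, (3) is Eldan's stochastic localization, and $\nu_1=\mu$ [10], [11].

### C. The optimal conditional tradeoff

The distortion and perception index of the sampler are

$$D_\lambda=V+\|\hat X^\lambda-m\|^2,\qquad P_\lambda=W_2(\mu,\nu_\lambda). \tag{4}$$

Since $W_2(\mu,\delta_m)=\sqrt V$, the triangle inequality gives the lower bound in

$$D(P)=V+(\sqrt V-P)_+^2. \tag{5}$$

The dilation $m+\sqrt\lambda(\hat X^1-m)$ attains it, with

$$D=(1+\lambda)V,\qquad P=(1-\sqrt\lambda)\sqrt V. \tag{6}$$

This holds for every posterior and is a special case of the theorem of Freirich, Michaeli and Meir [12]. For Gaussian $\mu$, equation (3) is linear and its output is exactly this dilation, which recovers the result of [2].

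## III. DP Tradeoff of Scaled Reverse Diffusion beyond the Gaussian Case

We first treat arbitrary posteriors, then log-concave ones, and end with an example that explains the worst case.

### A. Worst-case distortion and perception

**Theorem 1.** *Let $d\ge2$ and $0<\lambda\le1$, and put*

$$h=\sqrt{\frac{1-\lambda}{2}\,\ln\Big(d\ln\frac e\lambda\Big)}. \tag{7}$$

*With suprema taken over all posteriors of bounded support in $\mathbb R^d$,*

$$h-80\ \le\ \sup_\mu\frac{|\mathbb E\hat X^\lambda-m|}{\sqrt V}\ \le\ \sup_\mu\frac{P_\lambda}{\sqrt V}\ \le\ \sup_\mu\sqrt{\frac{D_\lambda}{V}}\ \le\ h+80. \tag{8}$$

*For $\lambda=0$ and any $h\ge2$, there is a posterior of bounded support in $\mathbb R^2$ with $D_0\ge\big(1+\frac23(h-1)^2\big)V$.*

*Proof:* The proof is in Appendix B. ∎

For fixed $0<\lambda<1$, the theorem gives $\sup_\mu D_\lambda/V=\frac{1-\lambda}2\ln d+O(\sqrt{\ln d})$. It also shows that the identity $\mathbb E\hat X^\lambda=m$, valid for the affine kernels of [2], [3], fails for the exact score. The additive constant is not optimized, so (8) should be read as a growth law rather than a numerical estimate at a given image size.

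**Remark 1.** Every boundedly supported $\mu$ is a posterior in a Gaussian denoising problem. It suffices to take the prior proportional to $\mu(dx)/p(y|x)$.

### B. DP tradeoff for log-concave posteriors

Log-concave posteriors arise, for example, from any log-concave prior with linear measurements in Gaussian noise.

**Theorem 2.** *Let $\mu$ be log-concave on $\mathbb R^d$, and let $c_0=2+2\sqrt2$. For all $\lambda,\lambda'\in[0,1]$,*

$$W_2(\nu_\lambda,\nu_{\lambda'})\le c_0\,\big|\sqrt\lambda-\sqrt{\lambda'}\big|\,\sqrt V. \tag{9}$$

*Consequently,*

$$P_\lambda\le c_0(1-\sqrt\lambda)\sqrt V,\qquad \operatorname{Tr}\operatorname{Cov}(\hat X^\lambda)\le c_0^2\lambda V,\qquad D_\lambda\le(1+c_0^2)V. \tag{10}$$

*If $\mu$ is also symmetric about $m$, then $D_\lambda-V\le c_0^2\lambda V$.*

*Proof:* The proof is in Appendix C. ∎

Every Gaussian satisfies (9) with equality and constant 1, so the dependence on $\lambda$, $\lambda'$ and $V$ is the correct one. For symmetric log-concave posteriors, both the excess distortion and the perception index are at most universal multiples of their values in (6). The proof uses a recent inequality of Letwin [13], closely related to the sharp thin-shell theorem [14].

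The next theorem shows that approximate optimality is the most one can ask for.

**Theorem 3.** *For a log-concave posterior $\mu$, the following are equivalent:*

1. *$\mu$ is Gaussian;*
2. *$D_\lambda=D(P_\lambda)$ for all $\lambda\in[0,1]$;*
3. *$D_\lambda=D(P_\lambda)$ along some sequence of positive $\lambda$ tending to zero.*

*Proof:* The proof is in Appendix D. ∎

The quantities $D_\lambda$, $P_\lambda^2$ and $V$ add over independent coordinates. For i.i.d. coordinates, the relative gap to the optimal curve therefore does not shrink as $d$ grows.

### C. An illustrative example

The lower bound in Theorem 1 comes from a bounded relative of Neal's funnel [15]. Let $n=d-1$ and $h\ge2$, and let $\mu$ be the law of

$$X=\Big(T,\ \sqrt{1-T/h}\;U\Big). \tag{11}$$

Here $T$ has density proportional to $e^{-ht^2/2}$ on $[0,h]$, and $U$ is independent and uniform on $\{\pm n^{-1/2}\}^n$. One may think of $T$ as a feature that controls the amplitude of a fine texture $U$. For large $h$, almost all the mass lies near $T=0$, and $V\approx1$.

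The mechanism can be described informally. The texture coordinates of the sampler carry less noise energy than the score expects. The score takes this as evidence of a small amplitude and raises its estimate of $T$, at speed about $\varepsilon/(2h)$ per unit of $\ln s$. This continues until the texture is resolved, at $s\approx d\ln(e/\lambda)$. The distance travelled is about $\varepsilon\ln(d\ln(e/\lambda))/(2h)$. Setting it equal to the length $h$ of the funnel gives (7). Theorem 1 says that no posterior does worse, up to an additive constant.

## IV. Conclusions

We have determined how well variance scaling traverses the conditional DP tradeoff. Its worst-case MSE is asymptotically $\frac{1-\lambda}2\ln d$ times the MMSE. For log-concave posteriors the loss is bounded by a universal constant, and within that class it vanishes for all $\lambda$ only in the Gaussian case. These statements concern the exact score in continuous time, so the loss belongs to the sampler and cannot be removed by better training or finer steps. With the same score, the interpolation of [12] between $a(0,0)=m$ and a posterior sample has no such loss. We have not treated score approximation, discretization, or the best constant in (9).

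## Appendix A. Dynamics of the Tilted Posterior

Let $\mu_s=\mu_{s,\theta_s}$, with mean $a_s$, covariance $A_s$, and density $p_s=d\mu_s/d\mu$. Write $\mathcal F_s$ for the filtration of $B$. Put $q_s(x)=|x-a_s|^2$ and

$$v_s=\operatorname{Tr}A_s,\qquad Q_s=\operatorname{Tr}A_s^2,\qquad k_s=\operatorname{Cov}_{\mu_s}(x,q_s),\qquad\Gamma_s=\operatorname{Var}_{\mu_s}(q_s).$$

When $\mu$ has bounded support, these are bounded Lipschitz functions of $(s,\theta_s)$. In particular, (3) has a unique strong solution. For $\lambda=1$ the identities below are standard [10].

**Lemma 4.** *Let $\mu$ have bounded support. For a matrix-valued martingale $N$,*

$$\ln p_s(x)=\sqrt\lambda\int_0^s\langle x-a_r,dB_r\rangle-\frac12\int_0^s\big(|x-a_r|^2-\varepsilon v_r\big)dr, \tag{12}$$

$$da_s=\sqrt\lambda\,A_s\,dB_s-\tfrac\varepsilon2k_s\,ds, \tag{13}$$

$$dA_s=dN_s-\Big[\lambda A_s^2+\tfrac\varepsilon2\operatorname{Cov}_{\mu_s}\big((x-a_s)(x-a_s)^\top,q_s\big)\Big]ds, \tag{14}$$

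$$dv_s=\sqrt\lambda\,\langle k_s,dB_s\rangle-\big(\lambda Q_s+\tfrac\varepsilon2\Gamma_s\big)ds. \tag{15}$$

*If $\lambda>0$, then $v_s^{1/\lambda}$ is a supermartingale.*

*Proof:* The log-normalizer $\Lambda$ of (2) satisfies $\nabla\Lambda=a$, $\nabla^2\Lambda=A$ and $\partial_s\Lambda=-\frac12(v+|a|^2)$. By Itô's formula,
$$d\Lambda=\sqrt\lambda\langle a,dB\rangle+\tfrac12(|a|^2-\varepsilon v)\,ds,$$
which gives (12). Hence
$$dp_s/p_s=\sqrt\lambda\langle x-a_s,dB_s\rangle-\tfrac\varepsilon2(q_s-v_s)\,ds.$$
Integrating against $x$ and $xx^\top$ yields (13)–(15).

Finally, $v_s>0$, and $|k_s|^2\le v_s\Gamma_s$ by Cauchy–Schwarz. The drift of $v^{1/\lambda}$ is therefore at most $\frac{\varepsilon}{2\lambda}v^{1/\lambda-1}(|k|^2/v-\Gamma)\le0$. ∎

## Appendix B. Proof of Theorem 1

The middle inequalities in (8) hold because $W_2$ dominates the distance between means and is dominated by the cost of the independent coupling. For $\lambda=1$ we have $h=0$ and $D_1=2V$. Assume $0<\lambda<1$ until the last paragraph of this appendix. Put

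$$\ell=\ln(e/\lambda),\qquad S=d\ell/V,\qquad \delta(s)=\frac1s\int_0^s(\mathbb Ev_r-\mathbb Ev_s)\,dr.$$

By (15), $\mathbb Ev_s$ is nonincreasing and starts at $V$. Also $\delta(s)/s=-\frac{d}{ds}\mathbb E\bar v_s$. Therefore

$$0\le\delta(s)\le V,\qquad\int_0^\infty\delta(s)\frac{ds}s\le V. \tag{16}$$

The first lemma bounds the movement of the denoiser over a range of SNR.

**Lemma 5.** *Let $\tau\le\infty$ be a stopping time and $b_s=a_{s\wedge\tau}$. Then $\|b_s-\bar b_s\|^2\le\delta(s)$, and for $0<s<s'$,*

$$\|b_{s'}-b_s\|\le\sqrt{\delta(s)}+\sqrt{\delta(s')}+\int_s^{s'}\sqrt{\delta(r)}\,\frac{dr}r\le\Big(2+\ln\frac{s'}s\Big)\sqrt V, \tag{17}$$

$$\|b_{s'}-b_s\|\le\Big(\sqrt{\tfrac\varepsilon2\ln\tfrac{s'}s}+9\Big)\sqrt V. \tag{18}$$

*Proof:* Fix $s$. Let $\sigma=s\wedge\tau$ and $c_r=\mathbb E[b_s\mid\mathcal F_r]$. For each $x$, the variable

$$\mathcal E(x)=\exp\Big(\sqrt\lambda\int_0^\sigma\langle x-c_r,dB_r\rangle-\frac\lambda2\int_0^\sigma|x-c_r|^2dr\Big)$$

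has mean one, since $c$ is bounded. From $\ln t\le t-1$ we get

$$\mathbb E\int\ln(\mathcal E/p_\sigma)\,d\mu_\sigma\le\mathbb E\int\mathcal E\,d\mu-1=0.$$

By (12), the stochastic integral in $\ln(\mathcal E/p_\sigma)$ is $\sqrt\lambda\int_0^\sigma\langle a_r-c_r,dB_r\rangle$. It does not depend on $x$ and has mean zero. Using $\int|x-z|^2d\mu_\sigma=v_\sigma+|b_s-z|^2$ on the other terms, we obtain

$$\mathbb E\int_0^\sigma\big(|b_s-b_r|^2-\lambda|b_s-c_r|^2\big)dr\le\varepsilon\,\mathbb E\int_0^\sigma(v_{r\wedge\tau}-v_\sigma)\,dr.$$

Both integrands vanish for $\sigma<r\le s$. Since the drift of $v$ is nonpositive, $\mathbb E(v_{r\wedge\tau}-v_\sigma)\le\mathbb Ev_r-\mathbb Ev_s$. Moreover $b_s-c_r$ is orthogonal to $c_r-b_r$. Hence

$$\int_0^s\Big(\|c_r-b_r\|^2+\varepsilon\|b_s-c_r\|^2\Big)dr\le\varepsilon\,s\,\delta(s). \tag{19}$$

As $0<\varepsilon\le1$, this implies $\int_0^s\|b_s-b_r\|^2dr\le s\delta(s)$. Jensen's inequality gives $\|b_s-\bar b_s\|^2\le\delta(s)$. Now (17) follows from $d\bar b_s/ds=(b_s-\bar b_s)/s$ and (16).

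For (18), let $f(u)=b_{e^u}$. For $\rho>0$, split an increment into its predictable part and its innovation:

$$f(u+\rho)-f(u)=G_{u,\rho}+H_{u,\rho},\qquad G_{u,\rho}=\mathbb E[f(u+\rho)\mid\mathcal F_{e^u}]-f(u).$$

Put $g_1(\rho)=\int_{\mathbb R}\|G_{u,\rho}\|^2du$ and $g_2(\rho)=\int_{\mathbb R}\|H_{u,\rho}\|^2du$. Integrate (19) against $ds/s^2$, substitute $r=e^u$ and $s=e^{u+\rho}$, and use (16). This gives

$$\int_0^\infty e^{-\rho}g_1(\rho)\,d\rho\le\varepsilon V,\qquad\int_0^\infty e^{-\rho}g_2(\rho)\,d\rho\le V.$$

Let $u_0=\ln s$ and $u_1=\ln s'$. By Cauchy–Schwarz, $\|\int_{u_0}^{u_1}G_{u,\rho}du\|^2\le(u_1-u_0)g_1(\rho)$. The variables $H_{u,\rho}$ and $H_{u',\rho}$ are orthogonal when $|u-u'|\ge\rho$, so $\|\int_{u_0}^{u_1}H_{u,\rho}du\|^2\le2\rho g_2(\rho)$. On the other hand,

$$\int_{u_0}^{u_1}\big(f(u+\rho)-f(u)\big)du=\int_0^\rho\big(f(u_1+t)-f(u_0+t)\big)dt.$$

By (17), the right side is within $(4\rho+\rho^2)\sqrt V$ of $\rho(b_{s'}-b_s)$ in norm. Thus

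$$\rho\,\|b_{s'}-b_s\|\le\sqrt{(u_1-u_0)g_1(\rho)}+\sqrt{2\rho g_2(\rho)}+(4\rho+\rho^2)\sqrt V.$$

Integrate against $\frac12\rho e^{-\rho}d\rho$ and apply Cauchy–Schwarz to the first two terms on the right. The result is
$$\|b_{s'}-b_s\|\le\sqrt{(u_1-u_0)\varepsilon V/2}+\sqrt{3V}+7\sqrt V,$$
which proves (18). ∎

The second lemma shows that little movement occurs after SNR $S$.

**Lemma 6.** *With $b$ as in Lemma 5 and $0<s<s'$,*

$$\|b_{s'}-b_s\|\le26\,(S/s)^{1/4}\sqrt V. \tag{20}$$

*In particular, $a_s$ and $\theta_s/s$ converge in $L^2$ to a common limit $\hat X^\lambda$.*

*Proof:* Fix $t>0$. Run the Euler scheme for (3) on $[t,3t]$, starting from $\theta_t$, with step $\eta=t/j$. Each step applies a map $\theta\mapsto\theta+\eta a(s,\theta)$ and then adds independent $\mathcal N(0,\lambda\eta I)$ noise. The map is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism, and it raises differential entropy by
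$$\mathbb E\ln\det(I+\eta A)=\eta\,\mathbb E\operatorname{Tr}A+O(\eta^2),$$
which is nonnegative.

Condition on $\theta_t$. By the entropy power inequality, the entropy after $j$ steps is at least $\frac d2\ln(2\pi e\lambda t)$. In the remaining $j$ steps, keep the Jacobian gains and use that independent noise cannot lower entropy. Bound the final entropy above by that of a Gaussian with the same second moment about $\theta_t+2ta_t$. Average over $\theta_t$ and let $j\to\infty$. The scheme converges in $L^2$, so

$$\int_{2t}^{3t}\mathbb Ev_s\,ds\le\frac d2\ln\frac{\|\theta_{3t}-\theta_t-2ta_t\|^2}{\lambda\,d\,t}.$$

By (17) with $\tau=\infty$, the norm is at most $2t(2+\ln3)\sqrt V+\sqrt{2\lambda d\,t}$. Hence
$$t\,\mathbb Ev_{3t}\le\frac d2\ln\Big(4+\frac{80tV}{\lambda d}\Big).$$
Taking $3t=wS$ with $w\ge1$ gives

$$\mathbb Ev_{wS}\le\frac{3V}{2w\ell}\ln\frac{31w\ell}\lambda\le\frac{3V}{2w}(6+\ln w)\le\frac{9V}{\sqrt w}.$$

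The final bound is trivial for $w<1$. It follows that $\delta(s)\le\mathbb E\bar v_s\le18V\sqrt{S/s}$, and the first inequality in (17) yields (20). The last claim follows from $\theta_s/s=\bar a_s+\sqrt\lambda B_s/s$. ∎

**Upper bound.** It remains to control low SNR, where $v_s$ can be large on rare events. Fix $R$ and consider the class of posteriors whose support has diameter at most $R\sqrt V$. Let $M$ be the supremum of $\|a_s-m\|/\sqrt V$ over this class and all $s$. Then $M\le R<\infty$.

For a posterior in the class, set

$$K=(h+2)^{2/\varepsilon},\qquad\tau=\inf\{s:v_s\ge KV\},\qquad s_0=1/(KV),$$

and $b_s=a_{s\wedge\tau}$. For $s\le s_0$, (12) bounds $p_{s\wedge\tau}(x)$ by $e^{1/2}$ times an exponential martingale. Therefore

$$\|b_s-m\|^2\le\mathbb E\int|x-m|^2\,d\mu_{s\wedge\tau}\le e^{1/2}V.$$

Apply (18) on $[s_0,S]$ and (20) beyond $S$. Since $\frac\varepsilon2\ln(S/s_0)=h^2+\ln(h+2)\le(h+1)^2$, we obtain

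$$\|b_s-m\|\le(h+38)\sqrt V\quad\text{for all }s.$$

By Lemma 4, $\mathbb P(\tau<\infty)\le K^{-1/\lambda}$. Given $\mathcal F_\tau$, the process $(\mu_{\tau+r})_{r\ge0}$ is the process (2)–(3) for the posterior $\mu_\tau$. That posterior has the same support as $\mu$ and variance $KV$, so it belongs to the class. Hence

$$\|a_s-b_s\|^2\le K^{-1/\lambda}M^2KV\le K^{-\varepsilon}M^2V=\frac{M^2V}{(h+2)^2}.$$

Taking suprema gives $M\le h+38+M/(h+2)$, so $M\le h+76$ for every $R$. By (4), $\sqrt{D_\lambda/V}\le h+77$.

**Lower bound.** We may assume $h\ge2$. Take the posterior (11). It satisfies $\mathbb ET^2\le1/h$, so the first coordinate of $m$ is at most 1 and $\frac12\le V\le1+1/h$.

Write $\theta_s=(\vartheta_s,\phi_s)\in\mathbb R\times\mathbb R^n$, and split $a_s=(a_s^{(1)},a_s')$ and $B=(B^{(1)},B')$ in the same way. Under $\mu_s$, the density of $T$ on $[0,h]$ is proportional to $\exp(\vartheta_st-\frac{s+h}2t^2+g_s(t))$, where

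$$g_s(t)=\frac{st}{2h}+\sum_{i=1}^n\ln\cosh\Big(\phi_{s,i}\sqrt{(1-t/h)/n}\Big).$$

Define

$$\xi_s=\frac{\vartheta_s}{s+h},\qquad\Delta_s=\frac{s-|\phi_s|^2/n}{2h(s+h)}\le1.$$

From $|\tanh x|\le|x|$ we get $g_s'\ge(s+h)\Delta_s$ and $|a_s'|\le|\phi_s|/n$.

By likelihood-ratio ordering, $a_s^{(1)}$ is at least the mean of $\mathcal N(\xi_s+\Delta_s,\frac1{s+h})$ conditioned on $[0,h]$. This mean can only decrease if we lower the center to $\zeta=\min(\xi_s+\Delta_s,h)$, then enlarge the interval to $(-\infty,h]$, and then shrink it to $(-\infty,\zeta]$. Thus $a_s^{(1)}\ge\zeta-(s+h)^{-1/2}$. By (3),

$$d\xi_s\ge\Big[\min(\Delta_s,h-\xi_s)-(s+h)^{-1/2}\Big]\frac{ds}{s+h}+dL_s,\qquad L_s=\int_0^s\frac{\sqrt\lambda\,dB_r^{(1)}}{r+h}. \tag{21}$$

Put $S'=n\ell/2$ and $e_s=\big||\phi_s|^2/n-\lambda s\big|$, so that $\Delta_s\ge(\varepsilon s-e_s)/(2h(s+h))$. Collect the error terms in

$$\Xi=\int_0^{S'}\frac{e_s\,ds}{2h(s+h)^2}+\frac2{\sqrt h}+2\sup_s|L_s|.$$

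We claim that $\xi_{S'}\ge h-1-\Xi$. Whenever $\xi_s<h-1$, the minimum in (21) equals $\Delta_s$. If $\xi$ reaches $h-1$ by time $S'$, integrate (21) from the last time in $[0,S']$ at which $\xi_s\ge h-1$. Otherwise integrate from 0. Since $S'\ge d\ell/4$, (7) gives

$$\xi_{S'}+\Xi\ge\frac\varepsilon{2h}\int_0^{S'}\frac{s\,ds}{(s+h)^2}\ge\frac\varepsilon{2h}\Big(\ln\frac{d\ell}{4h}-1\Big)\ge h-\frac{\ln(4h)+1}{2h}\ge h-1.$$

This proves the claim.

Next we bound $\mathbb E\Xi$. Gronwall's inequality and $|a_s'|\le|\phi_s|/n$ give

$$\|\phi_s\|\le\sqrt{\lambda ns}\,e^{s/n},\qquad\|\phi_s-\sqrt\lambda B_s'\|\le\sqrt{\lambda ns}\,(e^{s/n}-1).$$

As $\operatorname{Var}|B_s'|^2=2ns^2$, it follows that $\mathbb Ee_s\le\lambda s\big(e^{2s/n}-1+\sqrt{2/n}\big)$. Use $\int_0^x(e^t-1)\frac{dt}t\le e^x$ and $\ln(1+S')\le\sqrt{S'}$. The first term of $\Xi$ then has mean at most
$$\frac\lambda{2h}(e^\ell+\sqrt\ell)\le\frac{e+1}{2h}\le1.$$
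Doob's inequality gives $\mathbb E\sup_s|L_s|\le2/\sqrt h$. Hence $\mathbb E\Xi\le6$.

Since $a^{(1)}\ge0$ and $\mathbb E\vartheta_{S'}=S'\,\mathbb E\bar a^{(1)}_{S'}$, we get $\mathbb E\bar a_{S'}^{(1)}\ge\mathbb E\xi_{S'}\ge h-7$. Also $S/S'\le8$, so Lemmas 5 and 6 give $\|\hat X^\lambda-\bar a_{S'}\|\le45\sqrt V$. Therefore

$$\frac{|\mathbb E\hat X^\lambda-m|}{\sqrt V}\ge\frac{h-8}{\sqrt V}-45\ge h-80.$$

**The case $\lambda=0$.** Take (11) with $d=2$ and any $h\ge2$. Then $\phi_s\equiv0$, $0\le\xi_s\le h$, and (21) holds with $L=0$. For $s\ge h$ we have $\Delta_s\ge1/(4h)$. In the variable $u=\ln(s+h)$, this gives

$$\frac d{du}(h-\xi)\le-\frac{h-\xi}{4h^2}+e^{-u/2}.$$

Hence $\xi_s\to h$, and $\hat X^0=(h,0)$ is the tip of the funnel. The claim follows from $|\hat X^0-m|\ge h-1$ and $V\le3/2$. ∎

## Appendix C. Proof of Theorem 2

By passing to its affine hull, we may assume that $\mu$ has a density. Each $\mu_{s,\theta}$ is $s$-strongly log-concave, so $A(s,\theta)\preceq I/s$ by the Brascamp–Lieb inequality. We use the following result.

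**Lemma 7** (Letwin [13, Theorems 1.2 and 2.5])**.** *Let $Z$ be a centered log-concave vector with covariance $A$. For every symmetric matrix $M$ and every $u\in C_c^\infty(\mathbb R^d)$,*

$$\operatorname{Var}\langle MZ,Z\rangle\le8\operatorname{Tr}(MAMA),\qquad\big(\mathbb E\langle Z,\nabla u(Z)\rangle\big)^2\le2\operatorname{Tr}(A^2)\,\mathbb E|\nabla^2u(Z)|_{\mathrm{HS}}^2.$$

The first inequality is Theorem 1.2 of [13] after a linear change of variables. For the second, let $\tau$ be the symmetric moment-map Stein kernel [16] of the isotropic vector $A^{-1/2}Z$. Then
$$\mathbb E\langle Z,\nabla u(Z)\rangle=\mathbb E\operatorname{Tr}(A^{1/2}\tau A^{1/2}\nabla^2u).$$
Theorem 2.5 of [13] gives $\mathbb E\operatorname{Tr}(A\tau A\tau)\le2\operatorname{Tr}A^2$, so Cauchy–Schwarz finishes the argument. That theorem is stated for smooth densities on bounded convex sets, and the resulting inequality extends to all log-concave laws by approximation.

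The next lemma says that the skewness $k_s$ is small in directions where $A_s\preceq I/s$ is nearly tight. Its proof follows the $H^{-1}$ method of Barthe and Klartag [17].

**Lemma 8.** *For $s>0$ and $z\in\mathbb R^d$,* $\ \langle k_s,z\rangle^2\le8Q_s\,\langle(I/s-A_s)z,z\rangle$.

*Proof:* We prove this for any $s$-strongly log-concave law, taken to be that of a centered vector $Z$. Convolving with $\mathcal N(0,\eta I)$ replaces $s$ by $s/(1+s\eta)$, and all moments converge as $\eta\to0$. We may thus assume a smooth positive density $e^{-\psi}$ with $\nabla^2\psi\succeq sI$.

Let $\mathcal Lu=\operatorname{Tr}\nabla^2u-\langle\nabla\psi,\nabla u\rangle$. For $u\in C_c^\infty$, Bochner's formula gives
$$\mathbb E(\mathcal Lu)^2\ge\mathbb E|\nabla^2u|_{\rm HS}^2+s|\mathbb E\nabla u|^2.$$
Take $f(x)=\langle z,x\rangle+t|x|^2$. By Lemma 7 and Cauchy–Schwarz,

$$-\mathbb E[f\mathcal Lu]=\langle z,\mathbb E\nabla u\rangle+2t\,\mathbb E\langle Z,\nabla u\rangle\le\big(|z|^2/s+8t^2Q\big)^{1/2}\|\mathcal Lu\|.$$

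The functions $\mathcal Lu$ are dense in the mean-zero subspace of $L^2$ [18]. Hence $\operatorname{Var}f\le|z|^2/s+8t^2Q$. Since $\operatorname{Var}f\ge\langle Az,z\rangle+2t\langle k,z\rangle$, optimizing over $t\in\mathbb R$ proves the lemma. ∎

**Lemma 9.** *Let $\mu$ be log-concave with bounded support, and let $J=\int_0^s\mathbb EQ_r\,dr$. Then $(1+\lambda)J\le(1+\sqrt2)^2V$.*

*Proof:* Let $J'=\int_0^s\mathbb E\Gamma_r\,dr$. By (15), $\lambda J+\frac\varepsilon2J'\le V$.

Consider $\Phi_r=v_r-rQ_r\ge0$. The matrix $M=I-2rA_r$ commutes with $A_r$ and has operator norm at most 1. The Itô correction of $\operatorname{Tr}A_r^2$ is nonnegative. By (14) and Lemma 7, the drift of $\Phi$ is thus at most

$$-Q-\lambda\operatorname{Tr}(MA^2)-\tfrac\varepsilon2\operatorname{Cov}_{\mu_r}\big(\langle M(x-a),x-a\rangle,q\big)\le-\varepsilon Q+\tfrac\varepsilon2\sqrt{8Q\Gamma}.$$

Since $\Phi_0=V$, integration gives $\varepsilon J\le V+\varepsilon\sqrt{2JJ'}$.

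Put $\alpha=\sqrt{\varepsilon J}$ and $\omega=\sqrt{V-\lambda J}\le\sqrt V$. Then $\alpha^2\le V+2\alpha\omega$, so $\alpha\le\omega+\sqrt{\omega^2+V}$. Therefore

$$(1+\lambda)J=\alpha^2+2(V-\omega^2)\le3V+2\omega\sqrt{\omega^2+V}\le(3+2\sqrt2)V.\qquad∎$$

**Bounded support.** We drive all samplers by one Brownian path $W$, run at speed $\lambda$:

$$\theta_s^\lambda=\int_0^sa(r,\theta_r^\lambda)\,dr+W_{\lambda s}.$$

For $\lambda>0$ this is (3) with $B_s=W_{\lambda s}/\sqrt\lambda$. Klartag and Lehec [19] use a common Brownian motion to couple localization processes for different tilts. Here the time change is what produces a tractable equation for the derivative in $\lambda$.

Let $\gamma=1/\lambda$, and let $F(\gamma,t)$ solve, path by path,

$$\partial_tF=a(\gamma t,\ \gamma F+W_t),\qquad F(\gamma,0)=0.$$

The right side is continuous in $t$ and smooth in $(\gamma,F)$, so $F$ is jointly $C^1$. At $t=\lambda s$ we have $\theta_s^\lambda=\gamma F+W_t$ and $\bar a_s^\lambda=F/t$. Thus $\bar a_s^\lambda$ is $C^1$ in $\lambda>0$, and the chain rule gives

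$$z_s:=-\lambda\,\partial_\lambda\bar a_s^\lambda=w_s-(a_s-\bar a_s),\qquad w_s=\frac{\gamma\,\partial_\gamma F(\gamma,t)}t\Big|_{t=\lambda s}.$$

Both $w$ and $z$ are adapted to $B$. Differentiate the equation for $F$ in $\gamma$, using $\nabla_\theta a=A$ and $\partial_sa=-\frac12k-Aa$. This gives

$$\frac d{ds}(sw_s)=s\big(A_sz_s-\tfrac12k_s\big).$$

By Gronwall's inequality, $z$ is bounded by a constant on bounded time intervals, and $z_s\to0$ as $s\to0$. Since $d\big(s(a_s-\bar a_s)\big)=s\,da_s$, equation (13) now yields

$$dz_s=-(I/s-A_s)z_s\,ds-\tfrac\lambda2k_s\,ds-\sqrt\lambda\,A_s\,dB_s. \tag{22}$$

Let $\mathcal D_s=\langle(I/s-A_s)z_s,z_s\rangle\ge0$. By Itô's formula and Lemma 8, the dissipation in (22) absorbs the skewness term:

$$\frac d{ds}\|z_s\|^2\le\mathbb E\Big[-2\mathcal D_s+\lambda\sqrt{8Q_s\mathcal D_s}+\lambda Q_s\Big]\le\lambda(1+\lambda)\,\mathbb EQ_s.$$

Lemma 9 gives $\|z_s\|\le(1+\sqrt2)\sqrt{\lambda V}$. Integrating against $d\lambda/\lambda$, we obtain

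$$\|\bar a_s^\lambda-\bar a_s^{\lambda'}\|\le c_0\big|\sqrt\lambda-\sqrt{\lambda'}\big|\sqrt V\quad\text{for all }s>0. \tag{23}$$

This extends to $\lambda'=0$, because $\bar a_s^\lambda$ is bounded and pathwise continuous at $\lambda=0$.

**General case.** A log-concave law has exponential moments. Hence, for some $r_0>0$, the drift $a$ is continuous and locally Lipschitz in $\theta$ on
$$\Omega=\{s>0\}\cup\{s\ge0,\ |\theta|<r_0\}.$$
For $s>0$ it is globally $1/s$-Lipschitz in $\theta$. Thus (3) has a unique global solution, whose graph lies in $\Omega$.

Condition $\mu$ on balls of growing radius. The drifts converge locally uniformly on $\Omega$, so the solutions converge pathwise on bounded intervals. The variances converge to $V$. By Fatou's lemma, (23) holds for $\mu$.

Equation (13) remains valid for $s>0$, with $Q_s\le d/s^2$ and, by Lemma 8, $|k_s|^2\le8d/s^3$. Hence $a_s$ converges almost surely for every $\lambda\in[0,1]$. So do $\bar a_s$ and $\theta_s/s$, to the same limit. A second use of Fatou's lemma proves (9).

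Taking $\lambda'=1$ in (9) gives the bound on $P_\lambda$. Taking $\lambda'=0$ gives the covariance bound, because $\hat X^0$ is deterministic. Finally,
$$D_\lambda-V=|\mathbb E\hat X^\lambda-m|^2+\operatorname{Tr}\operatorname{Cov}(\hat X^\lambda)\le c_0^2\big[(1-\sqrt\lambda)^2+\lambda\big]V\le c_0^2V.$$
For symmetric $\mu$, replacing $B$ by $-B$ shows that the bias term vanishes. ∎

## Appendix D. Proof of Theorem 3

The implication 1 ⇒ 2 was recalled in Section II-C, and 2 ⇒ 3 is immediate. Assume 3 along a sequence $\lambda_j\to0$. We may suppose that $m=0$ and that $\mu$ has a density $e^{-\psi}$, with $\psi$ convex and finite near 0.

**Optimal outputs are dilations.** By (4) and (5), $\|\hat X^{\lambda_j}\|=(\sqrt V-P_{\lambda_j})_+$. Either $\hat X^{\lambda_j}=0$, or an optimal coupling with $X\sim\mu$ gives equality in $\|X\|\le\|X-\hat X^{\lambda_j}\|+\|\hat X^{\lambda_j}\|$. In both cases $\nu_{\lambda_j}$ is the law of $\kappa_jX$ for some $\kappa_j\in[0,1]$. These laws are centered, so Theorem 2 gives $\hat X^0=0$ and $\kappa_j\le c_0\sqrt{\lambda_j}$.

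It suffices to show that $\hat X^\lambda/\sqrt\lambda$ converges in law to a nondegenerate Gaussian as $\lambda\to0$. Indeed, $\kappa_j/\sqrt{\lambda_j}$ converges to some $\kappa$ along a subsequence. Then $\kappa X$ is a nondegenerate Gaussian, so $\kappa>0$ and $X$ is Gaussian.

**A local covariance estimate.** Choose $r,K>0$ such that $\psi$ is $K$-Lipschitz on the ball of radius $2r$ about 0. For $|x|\le r$, convexity gives $\psi(x')\ge\psi(x)-K|x'-x|$ for all $x'$.

Under $\mu_{s,sx}$, the vector $g=\sqrt s(X-x)$ has density proportional to $e^{\psi(x)-\psi(x+g/\sqrt s)}$ with respect to $\mathcal N(0,I)$. This function differs from 1 by at most
$$e^{K|g|/\sqrt s}-1+\mathbf 1\{|g|>r\sqrt s\}.$$
The first two moments of $g$ are therefore within $O(s^{-1/2})$ of the standard Gaussian ones. Consequently, for constants $C$ and $s_1$ depending on $\mu$,

$$|I/s-A(s,sx)|_{\rm op}\le Cs^{-3/2}\qquad(|x|\le r,\ s\ge s_1). \tag{24}$$

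Since $\hat X^0=0$, we may enlarge $s_1$ so that $|\theta_s^0/s|\le r/2$ for $s\ge s_1$.

**The small-noise limit.** Drive (3) by the same $B$ for all $\lambda$, and put $Z_s^\lambda=(\theta_s^\lambda-\theta_s^0)/(s\sqrt\lambda)$. Then

$$d(sZ_s^\lambda)=\tilde A_s^\lambda\,sZ_s^\lambda\,ds+dB_s,\qquad\tilde A_s^\lambda=\int_0^1A\big(s,\theta_s^0+t(\theta_s^\lambda-\theta_s^0)\big)dt.$$

On bounded intervals, $\theta^\lambda\to\theta^0$ uniformly almost surely. Hence $Z_s^\lambda\to Z_s^0$ for each $s>0$, where $Z^0$ solves the same linear equation with the deterministic matrix $A(s,\theta_s^0)$. The process $Z^0$ is Gaussian.

For $s\ge s_1$, write the equation as
$$dZ_s^\lambda=-(I/s-\tilde A_s^\lambda)Z_s^\lambda\,ds+dB_s/s.$$
As long as $\sqrt\lambda|Z_s^\lambda|\le r/2$, its coefficient has the integrable bound (24). During that time, Gronwall's inequality gives

$$|Z_s^\lambda|\le e^{2C/\sqrt{s_1}}\Big(|Z_{s_1}^\lambda|+\sup_{t\ge s_1}\Big|\int_{s_1}^t\frac{dB_u}u\Big|\Big).$$

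The right side stays bounded almost surely as $\lambda\to0$. For all small $\lambda$, the condition $\sqrt\lambda|Z_s^\lambda|\le r/2$ therefore holds for all $s\ge s_1$.

By dominated convergence, the coefficients converge in $L^1([s_1,\infty))$. Hence $\hat X^\lambda/\sqrt\lambda=Z_\infty^\lambda\to Z_\infty^0$ almost surely. The Gaussian vector $Z_\infty^0$ contains the independent summand $\int_{s_1}^\infty\Psi_s\,dB_s/s$, where $\Psi_s$ is the propagator of the linear equation from $s$ to $\infty$. This propagator is invertible by (24), so $Z^0_\infty$ is nondegenerate. ∎
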